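# A short proof of Dickinson's theorem on the maximal faces of the copositive cone

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cones of matrices; Copositive matrices; Maximal faces; Dimension of a face

**Abstract.** Dickinson showed that the maximal faces of the cone of copositive matrices of order $n$ are the sets of copositive matrices whose quadratic forms vanish at a given nonzero nonnegative vector $v$. He also showed that such a face has dimension $\frac12 n(n+1)-p$, where $p$ is the number of positive entries of $v$. We give a short, self-contained proof of both statements, using neither duality nor a separation theorem. The dimension is found by applying the rank–nullity theorem to the map $A\mapsto Av$. With one change, the argument also gives the dimensions of the maximal faces when the nonnegative orthant is replaced by any proper cone.

## 1. Introduction

A real symmetric matrix is copositive if its quadratic form is nonnegative on the nonnegative orthant. These matrices form a closed convex cone, whose dual is the completely positive cone. Many hard problems in optimisation can be written as linear problems over these two cones [1], which is one reason for studying their boundaries. For a survey, see [2].

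The main theorem of Dickinson's paper, [3, Theorem 5.5], lists all the maximal faces of the copositive cone and gives the dimension of each. Our purpose is to prove this theorem, in full, by a simpler argument. The results of [3] on extreme rays and on faces of the completely positive cone are neither used nor reproved.

The original proof has two parts. To identify the faces, it relates the maximal faces of a proper cone to the extreme and exposed rays of its dual, using supporting hyperplanes and decomposition into extreme rays [3, Theorems 2.17 and 2.20]. It then takes the known extreme rays of the completely positive cone and proves that they are exposed [3, Theorem 4.2]. To find the dimensions, it partitions the matrices into blocks, bounds the face between two product sets, and identifies one factor with a positive semidefinite cone through a lemma of Diananda [3, Lemmas 5.2–5.4].

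Nishijima and Lourenço [4] take the same route through duality to find the maximal faces of the copositive cone over a second-order cone. For the orthant, descriptions of arbitrary faces in terms of zeros are due to Dickinson and Hildebrand [5] and to Kostyukova and Tchemisova [6]. These are more general than the theorem considered here and need considerably more work.

Our proof uses only compactness of the unit sphere and elementary linear algebra. Several of its ingredients are known.

- Lemma 2.2 is a standard convexity argument; compare [6, Lemma 1(i)].
- The inequality $Av\geqslant0$ at a nonnegative zero $v$ of a copositive matrix $A$ is classical; see [7] and [6, Eq. (6)]. Shitov [8, proof of Claim 9] counts the linear equations that such a zero imposes, which amounts to the upper bound on the dimension.
- The matrix $I-vv^{\mathsf T}$ is a particular choice of the exposing matrix in [3, Theorem 4.2]. Positive semidefinite and nonnegative matrices are also used in [3] to obtain the lower bound on the dimension.

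The simplification lies in avoiding the dual cone, and in finding the kernel and image of the single map $A\mapsto Av$ on the span of the face. This gives the exact dimension at once, with no reduction to the case of a strictly positive $v$.

In Section 2 we show that the matrices in any face other than the whole cone have a common zero. In Section 3 we prove the theorem. Section 4, which is not needed for that proof, extends it to copositivity over a proper cone.

Throughout, $n\geqslant1$ and the notation is as follows:

$$
\begin{aligned}
&\text{Nonnegative orthant,} && \mathbb R^n_+:=\{x\in\mathbb R^n\mid x\geqslant0\},\\
&\text{Symmetric matrices,} && \mathcal S^n:=\{A\in\mathbb R^{n\times n}\mid A=A^{\mathsf T}\},\\
&\text{Positive semidefinite cone,} && \mathcal S^n_+:=\{A\in\mathcal S^n\mid x^{\mathsf T}Ax\geqslant0\text{ for all }x\in\mathbb R^n\},\\
&\text{Copositive cone,} && \mathcal C^n:=\{A\in\mathcal S^n\mid x^{\mathsf T}Ax\geqslant0\text{ for all }x\in\mathbb R^n_+\}.
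\end{aligned}
$$

A unit vector is a vector of Euclidean norm one, and $I$ is the identity matrix. The dimension of a convex set containing the origin is that of its linear span.

## 2. Faces and common zeros

We first recall the terminology.

**Definition 2.1.** A convex subset $\mathcal F$ of a convex set $\mathcal L$ is a *face* of $\mathcal L$ if, for all $X,Y\in\mathcal L$ and $0<\theta<1$,

$$\theta X+(1-\theta)Y\in\mathcal F\quad\Rightarrow\quad X,Y\in\mathcal F.$$

A *maximal face* is a face which is maximal under inclusion among the faces different from $\mathcal L$.

For $v\in\mathbb R^n_+\setminus\{0\}$, let

$$\mathcal M(v):=\{A\in\mathcal C^n\mid v^{\mathsf T}Av=0\}.$$

This is a face of $\mathcal C^n$, because the linear function $A\mapsto v^{\mathsf T}Av$ is nonnegative on $\mathcal C^n$. It contains $0$ but not $I$, and it is unchanged when $v$ is rescaled.

**Lemma 2.2.** *If $\mathcal F\neq\mathcal C^n$ is a face of $\mathcal C^n$, then $\mathcal F\subseteq\mathcal M(u)$ for some unit vector $u\in\mathbb R^n_+$.*

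**Proof.** We may assume that $\mathcal F$ is nonempty. Choose $A_1,\dots,A_k\in\mathcal F$, with $k\geqslant1$, which span $\operatorname{span}\mathcal F$. Their average $A$ lies in $\mathcal F$.

Suppose that $x^{\mathsf T}Ax>0$ for all unit vectors $x\in\mathbb R^n_+$. These vectors form a compact set, so for each $B\in\mathcal C^n$ there is an $\varepsilon>0$ such that $B':=A+\varepsilon(A-B)$ is copositive. As $A=(\varepsilon B+B')/(1+\varepsilon)$, we get $B\in\mathcal F$. This gives the contradiction $\mathcal F=\mathcal C^n$.

Hence $u^{\mathsf T}Au=0$ for some unit vector $u\in\mathbb R^n_+$. The nonnegative numbers $u^{\mathsf T}A_iu$ have average zero, so they all vanish. By linearity, $\mathcal F\subseteq\mathcal M(u)$. □

## 3. Maximal faces of the copositive cone

We next consider the effect of multiplying the matrices in $\mathcal M(v)$ by $v$.

**Lemma 3.1.** *Let $v\in\mathbb R^n_+$ be a unit vector, and define $\Phi:\mathcal S^n\to\mathbb R^n$ by $\Phi(A):=Av$. Then:*

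(i) $\Phi(\mathcal M(v))=\{w\in\mathbb R^n_+\mid v^{\mathsf T}w=0\}$.

(ii) *$\operatorname{Ker}\Phi$ is contained in $\operatorname{span}\mathcal M(v)$ and has dimension $\frac12n(n-1)$.*

**Proof.** (i) Let $A\in\mathcal M(v)$. For $x\in\mathbb R^n_+$ and $t>0$,

$$0\leqslant\tfrac1t\,(v+tx)^{\mathsf T}A(v+tx)=2x^{\mathsf T}Av+t\,x^{\mathsf T}Ax.\tag{1}$$

Letting $t\to0$ shows that $Av\geqslant0$, and $v^{\mathsf T}(Av)=0$ by assumption.

Conversely, let $w\geqslant0$ with $v^{\mathsf T}w=0$. The matrix $A:=vw^{\mathsf T}+wv^{\mathsf T}$ has nonnegative entries, so it is copositive. It satisfies $Av=w$ and $v^{\mathsf T}Av=0$.

(ii) Let $A\in\operatorname{Ker}\Phi$. By the spectral theorem, $A$ is a linear combination of matrices $aa^{\mathsf T}$, where each $a$ is an eigenvector with nonzero eigenvalue. Since $Av=0$, each such $a$ is orthogonal to $v$, and so $aa^{\mathsf T}\in\mathcal M(v)$.

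In an orthonormal basis beginning with $v$, the kernel consists of the symmetric matrices with zero first row and column. This gives its dimension. □

These two lemmas are all that we need.

**Theorem 3.2** (Dickinson [3, Theorem 5.5]). *The maximal faces of $\mathcal C^n$ are exactly the sets $\mathcal M(v)$ with $v\in\mathbb R^n_+\setminus\{0\}$. If such a vector $v$ has $p$ nonzero entries, then*

$$\dim\mathcal M(v)=\tfrac12n(n+1)-p.$$

**Proof.** By Lemma 2.2, a maximal face is contained in some face $\mathcal M(u)\neq\mathcal C^n$, and therefore equals it.

Conversely, take $v\in\mathbb R^n_+\setminus\{0\}$, rescaled to be a unit vector, and let $\mathcal F\neq\mathcal C^n$ be a face containing $\mathcal M(v)$. Lemma 2.2 gives a unit vector $u$ with

$$\mathcal M(v)\subseteq\mathcal F\subseteq\mathcal M(u).$$

The positive semidefinite matrix $I-vv^{\mathsf T}$ lies in $\mathcal M(v)$, and hence in $\mathcal M(u)$. Thus $(u^{\mathsf T}v)^2=1$, so $u=\pm v$ and both inclusions are equalities. Therefore $\mathcal M(v)$ is maximal.

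Finally, restrict $\Phi$ to $\operatorname{span}\mathcal M(v)$. By Lemma 3.1(ii), the kernel of the restriction has dimension $\frac12n(n-1)$. By Lemma 3.1(i), its image is spanned by the nonnegative vectors orthogonal to $v$. These are the nonnegative vectors which vanish in the $p$ positions where $v$ is positive, so the image has dimension $n-p$. The rank–nullity theorem gives

$$\dim\mathcal M(v)=\tfrac12n(n-1)+(n-p)=\tfrac12n(n+1)-p.\qquad\square$$

Lemma 3.1 also identifies the span of each maximal face, and it recovers the positive semidefinite maximal faces found in [3].

**Corollary 3.3.** *For $v\in\mathbb R^n_+\setminus\{0\}$,*

$$\operatorname{span}\mathcal M(v)=\{A\in\mathcal S^n\mid (Av)_i=0\text{ whenever }(v)_i>0\}.$$

*If all entries of $v$ are positive, then $\mathcal M(v)=\{A\in\mathcal S^n_+\mid Av=0\}$, which is linearly isomorphic to $\mathcal S^{n-1}_+$.*

**Proof.** Rescale $v$ to be a unit vector. The subspace $\operatorname{span}\mathcal M(v)$ contains $\operatorname{Ker}\Phi$, so it is the preimage of its image under $\Phi$. This proves the first statement.

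If all entries of $v$ are positive and $A\in\mathcal M(v)$, it follows that $Av=0$. For any $x\in\mathbb R^n$ we have $x+tv\geqslant0$ for large $t$, and so $x^{\mathsf T}Ax=(x+tv)^{\mathsf T}A(x+tv)\geqslant0$. The reverse inclusion is immediate. The isomorphism is given by restricting quadratic forms to the orthogonal complement of $v$. □

## 4. Maximal faces of the copositive cone over a proper cone

Let $\mathcal K\subseteq\mathbb R^n$ be a proper cone, that is, a closed convex cone with nonempty interior and $\mathcal K\cap(-\mathcal K)=\{0\}$. We define

$$
\begin{aligned}
\mathcal K^*&:=\{w\in\mathbb R^n\mid w^{\mathsf T}x\geqslant0\text{ for all }x\in\mathcal K\},\\
\mathcal C_{\mathcal K}&:=\{A\in\mathcal S^n\mid x^{\mathsf T}Ax\geqslant0\text{ for all }x\in\mathcal K\},\\
\mathcal M_{\mathcal K}(v)&:=\{A\in\mathcal C_{\mathcal K}\mid v^{\mathsf T}Av=0\}\qquad(v\in\mathcal K\setminus\{0\}).
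\end{aligned}
$$

The first statement of the next theorem can also be deduced from [3, Theorems 2.17 and 2.20] together with [4, Lemma 2.9]. We are not aware of an earlier statement of the dimension formula in this generality.

**Theorem 4.1.** *For a proper cone $\mathcal K\subseteq\mathbb R^n$, the maximal faces of $\mathcal C_{\mathcal K}$ are exactly the sets $\mathcal M_{\mathcal K}(v)$ with $v\in\mathcal K\setminus\{0\}$, and*

$$\dim\mathcal M_{\mathcal K}(v)=\tfrac12n(n-1)+\dim\{w\in\mathcal K^*\mid v^{\mathsf T}w=0\}.$$

**Proof.** The unit vectors in $\mathcal K$ form a nonempty compact set, and $\mathcal S^n_+\subseteq\mathcal C_{\mathcal K}$. The proofs of Lemma 2.2, Lemma 3.1(ii) and the first statement of Theorem 3.2 therefore apply with $\mathcal K$ in place of $\mathbb R^n_+$. By the rank–nullity theorem, it remains to show that for a unit vector $v\in\mathcal K$,

$$\{Av\mid A\in\mathcal M_{\mathcal K}(v)\}=\{w\in\mathcal K^*\mid v^{\mathsf T}w=0\}.$$

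If $A\in\mathcal M_{\mathcal K}(v)$, then (1) holds for all $x\in\mathcal K$ and $t>0$, because $v+tx\in\mathcal K$. Hence $Av\in\mathcal K^*$, and $v^{\mathsf T}(Av)=0$.

Conversely, let $w\in\mathcal K^*$ with $v^{\mathsf T}w=0$. Since $-v\notin\mathcal K$, separating $-v$ from the closed convex cone $\mathcal K$ gives $c\in\mathcal K^*$ with $c^{\mathsf T}v=1$. Put $A:=cw^{\mathsf T}+wc^{\mathsf T}$. The form $x^{\mathsf T}Ax=2(c^{\mathsf T}x)(w^{\mathsf T}x)$ is nonnegative on $\mathcal K$ and vanishes at $v$. Thus $A\in\mathcal M_{\mathcal K}(v)$, and $Av=w$. □

For example, let $\mathcal K$ be the second-order cone in $\mathbb R^n$, with $n\geqslant2$. The set $\{w\in\mathcal K^*\mid v^{\mathsf T}w=0\}$ is $\{0\}$ when $v$ is an interior point, and is a ray when $v$ is a nonzero boundary point. The corresponding maximal faces have dimensions $\frac12n(n-1)$ and $\frac12n(n-1)+1$. This agrees with [4, Section 3], where the boundary case is obtained using the S-lemma.

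## References

[1] S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, Math. Program. 120 (2009) 479–495.

[2] J.-B. Hiriart-Urruty, A. Seeger, A variational approach to copositive matrices, SIAM Rev. 52 (2010) 593–629.

[3] P.J.C. Dickinson, Geometry of the copositive and completely positive cones, J. Math. Anal. Appl. 380 (2011) 377–395.

[4] M. Nishijima, B.F. Lourenço, Facial structure of copositive and completely positive cones over a second-order cone, arXiv:2502.04006.

[5] P.J.C. Dickinson, R. Hildebrand, Considering copositivity locally, J. Math. Anal. Appl. 437 (2016) 1184–1195.

[6] O.I. Kostyukova, T.V. Tchemisova, On equivalent representations and properties of faces of the cone of copositive matrices, arXiv:2012.03610.

[7] L.D. Baumert, Extreme copositive quadratic forms, Pacific J. Math. 19 (1966) 197–204.

[8] Y. Shitov, Linear mappings preserving the copositive cone, arXiv:1911.10553.
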